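# Optimal Size of Feature-wise Lipschitz Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature-wise Lipschitz Neural Networks (FLNNs) certify a separate sensitivity bound for each of $p$ controlled features and place no restriction on the other $q$ features. They are known to be universal, but the known construction has unbounded width and no size estimate. We determine the required size up to constant factors. For targets that obey the sensitivity bounds and are $\alpha$-Hölder in the uncontrolled features, accuracy $\epsilon$ takes

$$\Theta\big(\epsilon^{-\max\{p,\ (p+q/\alpha)/2\}}\big)$$

parameters in the worst case, for all $p,q\ge1$ and $\alpha>0$ and in every $L^r$ norm. When $q\ge\alpha p$, this equals the optimal order for unconstrained deep ReLU networks, although the prescribed bounds are certified exactly. The order is attained at a fixed width that is within eight of the least width permitting universality. Both the size and the width results extend to region-wise bounds.

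## 1 Introduction

Learned models of physical systems often have to respect known limits on their response to particular inputs. Constraining the weights enforces such limits for every parameter value (Anil et al., 2019), but also restricts what a network of a given size can compute. The FLNN of Anonymous (2027) confines the constraints to selected features, by letting an unconstrained branch gate a constrained one. Theorem 2 of that paper shows that every continuous target obeying the bounds can be approximated at some finite width and depth.

Universality leaves the cost of the certificate open. Consider a Lipschitz target with five inputs, two of which have prescribed bounds. An unconstrained ReLU network reaches accuracy $\epsilon$ with $O(\epsilon^{-5/2})$ parameters (Yarotsky, 2018). A GroupSort network certified in all five inputs needs about $\epsilon^{-5}$ (González-Sanz et al., 2026). Neither result says what it costs to certify only the two.

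We answer this question with matching upper and lower bounds. In the example the answer is $\epsilon^{-5/2}$, so the certificate costs only a constant factor. With three controlled inputs it becomes $\epsilon^{-3}$. The upper bound uses the original architecture at fixed width. The lower bound allows arbitrary depth, widths, sparsity and weight precision.

## 2 Literature Review

Anil et al. (2019) proved that norm-constrained GroupSort networks are universal for Lipschitz functions, and Tanielian et al. (2021) bounded their size. Murari et al. (2025) obtained fixed-width universality for 1-Lipschitz residual networks. The closest quantitative result is that of González-Sanz et al. (2026). For $\alpha$-Hölder targets in $d$ variables, their GroupSort networks have $O(\epsilon^{-d/\alpha})$ parameters, which is optimal up to a logarithm under polynomial parameter bounds. Shi et al. (2026) report the same exponent for ReLU networks under a norm-product constraint when $\alpha>d/2+1$.

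Unconstrained ReLU networks halve this exponent by bit extraction (Bartlett et al., 1998; Yarotsky, 2018; Yarotsky & Zhevnerchuk, 2020). Yang & Fan (2026) extend this to anisotropic smoothness. As Shi et al. observe, the usual bit-extraction networks have diverging norm products.

**Networks with two groups of inputs** Galanti & Wolf (2020) study hypernetworks, in which one input generates the weights applied to another. They impose no Lipschitz certificate, and their bound on total size assumes additional structure of the target. Anonymous (2027) provides the certificate but no rate. Table 1 compares the results for Lipschitz targets.

Table 1: Size needed for accuracy $\epsilon$ when $\alpha=1$ and $d=p+q$.

| Work | Certified inputs | Upper bound | Lower bound |
|---|---|---|---|
| Yarotsky (2018) | none | $\epsilon^{-d/2}$ | matching |
| Tanielian et al. (2021) | all, exact constant | $\epsilon^{-d^2}$ neurons | none |
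| González-Sanz et al. (2026) | all, up to a factor | $\epsilon^{-d}$ | $\epsilon^{-d}/\log(1/\epsilon)$ |
| Anonymous (2027) | $p$, exact constants | finite | none |
| This paper | $p$, exact constants | $\epsilon^{-\max\{p,d/2\}}$ | matching |

## 3 Preliminaries

**Sensitivity bounds** The input consists of $x_S\in\prod_{i=1}^p\mathcal X_i$ and $u=x_{\bar S}\in\mathcal X_{\bar S}\subset\mathbb R^q$. All these sets are nonempty and compact, and $p,q\ge1$. Given bounds $L_i>0$, put $y_i=L_i(x_i-\min\mathcal X_i)$ and write a target as $F(y,u)$. Changing one coordinate at a time shows that the target is $L_i$-Lipschitz in each $x_i$ exactly when

$$|F(y,u)-F(y',u)|\le\|y-y'\|_1\quad\text{for all }y,y',u.\tag{1}$$

**Architecture** Let $\mathrm{GS}$ sort each coordinate pair $(2i-1,2i)$ in increasing order. An FLNN of depth $k\ge2$ has even hidden widths $m_1,\dots,m_{k-1}$, shared by its two branches. With $z_{\bar S}^0=u$, $z_S^0=y$ and $\gamma^0=\mathbf 1$, it computes

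$$z_{\bar S}^l=(W_{\bar S}^lz_{\bar S}^{l-1}+b_{\bar S}^l)_+,\qquad \gamma^l=\frac{z_{\bar S}^l}{\max\{1,\|z_{\bar S}^l\|_\infty\}},\qquad z_S^l=\mathrm{GS}\big(W_S^l(\gamma^{l-1}\odot z_S^{l-1})+b_S^l\big)$$

for $1\le l<k$, and returns

$$\hat F(y,u)=W_S^k(\gamma^{k-1}\odot z_S^{k-1})+b_S^k+W_{\bar S}^kz_{\bar S}^{k-1}+b_{\bar S}^k.$$

The only constraints are

$$\max_{i,j}|(W_S^1)_{ij}|\le1,\qquad \max_i\sum_j|(W_S^l)_{ij}|\le1\quad(l\ge2).\tag{2}$$

This is the architecture of Anonymous (2027), written in terms of its normalized weights. Every FLNN satisfies (1); see Appendix B.1. Its *size* is the number of nonzero weights and biases in both branches. Our translation of $y$ is absorbed by the first bias and affects the size by at most a factor of two. The network has *width $m$* if every $m_l$ equals $m$.

**Problem Setup** For quantitative statements, each $\mathcal X_i$ is an interval of positive length and $\mathcal X_{\bar S}=[0,1]^q$. Put

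$$\Lambda_i=L_i|\mathcal X_i|,\qquad Y=\prod_{i=1}^p[0,\Lambda_i],\qquad D=\sum_{i=1}^p\Lambda_i,\qquad d=p+q.$$

For $\alpha>0$, the $C^\alpha$ norm is the maximum of the uniform norms of all derivatives of order at most $\lceil\alpha\rceil-1$ and the $(\alpha-\lceil\alpha\rceil+1)$-Hölder constants of those of top order. For $H>0$, define

$$\mathcal H=\big\{F:Y\times[0,1]^q\to\mathbb R\ :\ F\text{ satisfies (1), and }\|F(y,\cdot)\|_{C^\alpha}\le H\text{ for all }y\big\}.$$

Let $P_r(\epsilon)$ be the least $P$ such that every $F\in\mathcal H$ is within $\epsilon$ of an FLNN of size at most $P$. The distance is the $L^r$ norm for the uniform probability measure, with $1\le r\le\infty$. The answer is expressed through

$$N_S(\epsilon)=\prod_{i=1}^p\frac{\Lambda_i}{\epsilon},\qquad N_{\bar S}(\epsilon)=\Big(\frac H\epsilon\Big)^{q/\alpha}.$$

Unless stated otherwise, $c$, $C$ and implied constants are positive and depend only on $p,q,\alpha$. The threshold in "sufficiently small $\epsilon$" may also depend on $H$ and the $\Lambda_i$.

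## 4 Methodology

We first show that a narrow FLNN can execute simple programs. We then use such programs for the upper bounds, and count what arbitrary FLNNs can express for the lower bounds. All proofs are in Appendix B.

### 4.1 Programming the Two Branches

A *program* has uncontrolled registers $v\in\mathbb R^m$, initially $(u,0)$, and controlled registers $g,h$, initially constants. It executes a fixed list of instructions and outputs $h$. The *uncontrolled instructions* are

$$v_j\leftarrow\ell(v),\qquad v_j\leftarrow(\ell(v))_+,$$

where $\ell$ is affine. The *controlled instructions* are

$$g\leftarrow\sigma^\top y+a,\qquad g\leftarrow\max\{g,\sigma^\top y+a\},\qquad g\leftarrow g+\beta v_j,\qquad h\leftarrow\min\{h,g\},$$

where $\sigma\in\{\pm1\}^p$, $a\in\mathbb R$ and $\beta\ne0$.

**Lemma 1** (Realization of Programs)**.** *Let $m\ge\max\{2^{p-1}+3,q\}$ be even. On every compact input set, the output of a program with $T$ instructions is a uniform limit of FLNNs of width $m$ and depth $T+2$.*

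Register constructions for narrow networks appear in Hanin & Sellke (2017), Kidger & Lyons (2020) and Murari et al. (2025). The use of a large bias to turn a gate into an addition comes from Lemma 3 of Anonymous (2027). Here we also store the uncontrolled registers as small perturbations of gates equal to one. The two branches can then use the same coordinates for unrelated computations.

### 4.2 Theoretical Guarantees

#### 4.2.1 Universal Approximation at Fixed Width

Under the hypotheses of Theorem 2 of Anonymous (2027), the width need not depend on the target or the accuracy.

**Theorem 1** (Width for Universal Approximation)**.**

*(i) Let $m\ge\max\{2^{p-1}+3,q\}$ be even. On any compact product domain, every continuous $F$ satisfying (1) is a uniform limit of FLNNs of width $m$.*

*(ii) If $m_1<\max\{2^{p-1},q\}$, some $F\in\mathcal H$ is not a uniform limit of FLNNs with first hidden width $m_1$, whatever their depth and other widths.*

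In particular, the least universal width is exactly $2\lceil q/2\rceil$ when $q\ge2^{p-1}+3$. The width 64 used in the experiments of Anonymous (2027) is universal at unrestricted depth for $p\le6$ and $q\le64$, and fails for $p\ge8$.

#### 4.2.2 Optimal Size under the Constraints

Following McShane (1934) and Anonymous (2027), we approximate $F$ by a minimum of cones $F(a_n,u)+\|y-a_n\|_1$. The main task is to compute all the offsets $F(a_n,u)$ together.

**Lemma 2** (Sequential Computation of the Offsets)**.** *Let $F\in\mathcal H$, $0<\delta\le H/2$ and $N\ge(\log_2(H/\delta))^2$. Let $a_0,\dots,a_{N-1}\in Y$ satisfy $\|a_n-a_{n-1}\|_1\le\delta$. There is a list of at most*

$$C\Big(N+\sqrt{N\,N_{\bar S}(\delta)}\Big)$$

*uncontrolled instructions on $q+7$ registers, with marked positions indexed by $s\in\{0,\frac12\}^q$ and $0\le n<N$, such that the values $b_{s,n}(u)$ of one register at these positions satisfy*

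$$\Big|\min_s b_{s,n}(u)-F(a_n,u)\Big|\le C\delta\qquad\text{for all }n\text{ and all }u\in[0,1]^q.$$

The proof stores increments of local polynomial coefficients as digits, as in Yarotsky (2018) and Yarotsky & Zhevnerchuk (2020). To avoid both a logarithmic loss and extra registers, it updates the $j$-th level of precision only once in every $2^j$ steps.

The next two lemmas give the lower bound. Let $\mathcal N_P$ be the set of FLNNs of size at most $P$, and write $[t]_D=\max\{-D,\min\{t,D\}\}$.

**Lemma 3** (Number of Distinguishable Networks)**.** *Let $P\ge2$.*

*(a) On any $n\ge CP^2$ inputs, the functions $\mathbf 1\{\hat F>0\}$ with $\hat F\in\mathcal N_P$ realize at most $e^{n/16}$ patterns.*

*(b) Let $0<A\le D$ and $u_1,\dots,u_J\in[0,1]^q$. Then $\mathcal N_P$ is a union of at most*

$$\exp\big(CP\,(J+\log(PD/A))\big)$$

*classes, within each of which the functions $[\hat F]_D$ differ by at most $A$ on $Y\times\{u_1,\dots,u_J\}$.*

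Covering the $J$ slices separately would give an exponent of order $PJ\log(PD/A)$. Part (b) shows that the logarithm is paid only once, because the slices share their parameters. This removes the logarithmic gap usual in covering arguments, and it needs no bound on the biases or the uncontrolled weights.

Call a class of functions *$A$-consistent* on a set $X$ if there is no point of $X$ at which one member exceeds $A/2$ and another is below $-A/2$.

**Lemma 4** (Hard Targets)**.** *Let $\epsilon$ be sufficiently small and $A=2^{d+4}\epsilon$. Suppose that a set $\mathcal G$ of continuous functions approximates every member of $\mathcal H$ within $\epsilon$ in $L^1$. Then there is a set $X\subset Y\times\{u_1,\dots,u_J\}$ of $n$ points, with*

$$J\ge cN_{\bar S}(\epsilon),\qquad n\ge cN_S(\epsilon)J,$$

*such that every cover of $\mathcal G$ by classes that are $A$-consistent on $X$ has at least $\frac12e^{n/8}$ classes.*

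Together, the four lemmas give the main result.

**Theorem 2** (Optimal Size under Feature-wise Bounds)**.** *Let $p,q\ge1$, $\alpha>0$ and $1\le r\le\infty$. For all sufficiently small $\epsilon$, with $N_S=N_S(\epsilon)$ and $N_{\bar S}=N_{\bar S}(\epsilon)$,*

$$c\Big(N_S+\sqrt{N_SN_{\bar S}}\Big)\ \le\ P_r(\epsilon)\ \le\ C\Big(N_S+\sqrt{N_SN_{\bar S}}\Big).\tag{3}$$

*Moreover, for every even $m\ge\max\{2^{p-1}+3,\ q+7\}$, each $F\in\mathcal H$ is uniformly within $\epsilon$ of an FLNN of width $m$ and depth at most $C(N_S+\sqrt{N_SN_{\bar S}})$.*

By Theorem 1(ii), the smallest such $m$ exceeds the least universal width by at most eight.

The second term of (3) has order $\epsilon^{-(p+q/\alpha)/2}$. Unconstrained ReLU networks achieve this order (Yarotsky, 2018, for $\alpha=1$; Yang & Fan, 2026, in general). They cannot improve on it, since the proof of Lemma 3(a) applies to them as well. The certificate therefore costs a constant factor when $q\ge\alpha p$, and a factor of order $\epsilon^{-(p-q/\alpha)/2}$ otherwise.

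### 4.3 Region-wise Extension

Anonymous (2027) also allows integrable bound functions $L_i:\mathcal X_i\to[0,\infty)$ and proves that the network respects them. The approximation theorem there is stated for constant bounds. For compact intervals $\mathcal X_i$, set

$$y_i=\int_{\min\mathcal X_i}^{x_i}L_i(t)\,dt,\qquad \Lambda_i=\int_{\mathcal X_i}L_i(t)\,dt,$$

and assume $\Lambda_i>0$.

**Corollary 1** (Optimal Size under Region-wise Bounds)**.** *Theorems 1 and 2 hold with these $\Lambda_i$ when (1) is replaced by*

$$|f(x_S,u)-f(x_S',u)|\le\sum_{i=1}^p\Big|\int_{x_i'}^{x_i}L_i(t)\,dt\Big|.\tag{4}$$

*For $r<\infty$, the error is measured with density $\prod_iL_i(x_i)/\Lambda_i$.*

Thus the optimal size depends on the bound functions only through the product of their integrals, up to constants depending on $p,q,\alpha$.

## 5 Conclusion

We determined the optimal size of FLNNs up to constant factors, for constant and region-wise bounds, and attained it at nearly minimal width. Exact feature-wise certification preserves the rate of unconstrained deep networks precisely when $q\ge\alpha p$. Like other bit-extraction constructions, ours uses large, high-precision weights, and we make no claim about training. When $q<2^{p-1}+3$, we determine the least universal width only to within four.

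## A Notation

| Symbol | Meaning |
|---|---|
| $y\in\mathbb R^p$, $u\in\mathbb R^q$ | Transformed controlled input and uncontrolled input |
| $Y$, $\Lambda_i$, $D$ | Range of $y$, its side lengths and its $\ell_1$ diameter |
| $\mathcal H$, $\alpha$, $H$ | Target class, and its smoothness and radius in $u$ |
| $k$, $m$, $P$ | Depth, width and size |
| $\gamma^l$ | Gate vector of layer $l$ |
| $\chi(t)=t_+-(t-1)_+$ | Truncation to $[0,1]$ |

## B Proofs

### B.1 Layer Bounds and Cited Results

Fix $u$ and put $V^l=W_S^l\operatorname{diag}(\gamma^{l-1})$. The gates lie in $[0,1]$, so the matrices $V^l$ satisfy (2). Sorting is nonexpansive in $\ell_\infty$. Induction over the layers gives, as in Lemma 1 of Anonymous (2027),

$$|\hat F(y,u)-\hat F(y',u)|\le\|W_S^1(y-y')\|_\infty\le\|y-y'\|_1.\tag{5}$$

The same bound holds for every controlled pre-activation and activation.

We use three published results.

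**(R1) Squaring** (Yarotsky, 2017, proof of Proposition 2). Let $\tau(z)=2z-4(z-\frac12)_+$. For $z\in[0,1]$, the number $z-\sum_{i=1}^n4^{-i}\tau^{\circ i}(z)$ is within $4^{-n-1}$ of $z^2$.

**(R2) Sign patterns** (Warren, 1968; Goldberg & Jerrum, 1995, Corollary 2.1). Any $n\ge P$ polynomials of degree at most $\Delta$ in $P$ real variables realize at most $(8e\Delta n/P)^P$ sign vectors in $\{-1,0,1\}^n$.

**(R3) VC dimension** (Goldberg & Jerrum, 1995; Anthony & Bartlett, 1999, Theorem 8.4). A binary function class with $P$ real parameters, evaluated by at most $t$ operations $+,-,\times,/$ and comparisons, has VC dimension $O(Pt)$. By Sauer's lemma, a class of VC dimension at most $V$ realizes at most $(en/V)^V$ patterns on $n\ge V$ points.

### B.2 Proofs of Theorems

#### B.2.1 Proof of Theorem 1

*Proof.* (i) Fix $\delta>0$. Since $F$ is bounded and uniformly continuous, there is $K>0$ with $|F(y,u)-F(y,u')|\le\delta+K\|u-u'\|_\infty$. Take a finite $\delta$-net $\mathcal A$ of the domain for the metric $\|y-y'\|_1+K\|u-u'\|_\infty$. By (1), the function

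$$\min_{(y',u')\in\mathcal A}\big\{F(y',u')+\|y-y'\|_1+K\|u-u'\|_\infty\big\}$$

lies between $F-\delta$ and $F+3\delta$.

Each expression in braces is a maximum of terms $\sigma^\top y+a+\beta u_i$ with $\beta=\pm K$. Keep $v=(u,0)$ throughout. Two instructions load the first term into $g$, and each further term is included by

$$g\leftarrow g-\beta v_i,\qquad g\leftarrow\max\{g,\sigma^\top y+a\},\qquad g\leftarrow g+\beta v_i.$$

Start $h$ at a large constant and apply $h\leftarrow\min\{h,g\}$ after each completed maximum. Lemma 1 finishes the proof.

(ii) Suppose that $m_1<q$. Let $u^0$ be the center of the cube, and choose $a>0$ small enough that $F=a\|u-u^0\|_2^2$ belongs to $\mathcal H$. The kernel of $W_{\bar S}^1$ contains a Euclidean unit vector $w$. The network takes equal values at $u^0$ and $u^0+w/2$, so its error is at least $a/8$.

Suppose that $m_1<2^{p-1}$. Let $y^0$ be the center of $Y$, and choose $a>0$ with $y^0+[-a,a]^p\subset Y$ and $pa\le H$. Then $F=\min\{\|y-y^0\|_1,pa\}$ belongs to $\mathcal H$. If the error is below $a/2$, applying (5) to $y^0$ and $y^0+a\sigma$ gives $\|W_S^1\sigma\|_\infty>p-1$ for every $\sigma\in\{\pm1\}^p$. A row $w\in[-1,1]^p$ with $|w^\top\sigma|>p-1$ has sign vector $\sigma$ or $-\sigma$. At least $2^{p-1}$ rows are therefore needed, a contradiction. □

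#### B.2.2 Proof of Theorem 2

*Proof.* Since $P_1\le P_r\le P_\infty$, it suffices to bound $P_\infty$ above and $P_1$ below.

**Upper bound** Let $\delta=c_0\epsilon$, with $c_0$ chosen below. Divide the $i$-th side of $Y$ into $\lceil\Lambda_i/\delta\rceil$ equal parts. List the centers $a_0,\dots,a_{N-1}$ of the resulting boxes in back-and-forth order, so that consecutive boxes share a facet. Then $\|a_n-a_{n-1}\|_1\le\delta$. For small $\epsilon$, we have $N\le2^pN_S(\delta)$ and the hypotheses of Lemma 2 hold.

Take the instructions of that lemma and start with $h=H$. At the marked position $(s,n)$, use $2^p$ instructions to compute

$$g=\max_\sigma\sigma^\top(y-a_n)=\|y-a_n\|_1.$$

Then add $b_{s,n}(u)$ to $g$ and set $h\leftarrow\min\{h,g\}$. The final value of $h$ is within $C\delta$ of

$$\min\Big\{H,\ \min_n\big(F(a_n,u)+\|y-a_n\|_1\big)\Big\}.$$

This function is at least $F$, by (1) and $F\le H$. It is at most $F+p\delta$, because some $a_n$ is within $p\delta/2$ of $y$. Choose $c_0$ so that the program has error at most $\epsilon/2$.

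The program has $O(N_S+\sqrt{N_SN_{\bar S}})$ instructions, so Lemma 1 gives the asserted width and depth. An FLNN of width $m\ge\max\{p,q\}$ and depth $k$ has at most $2km(m+1)$ parameters. Taking the least admissible $m$ proves the upper bound in (3).

**Lower bound** Let $P=\max\{2,P_1(\epsilon)\}$, and apply Lemma 4 to $\mathcal G=\mathcal N_P$.

Networks with the same pattern $\mathbf 1\{\hat F>0\}$ on $X$ form an $A$-consistent class. For small $\epsilon$ we have $\frac12e^{n/8}>e^{n/16}$, so Lemma 3(a) forces $n<CP^2$. Hence $P\ge c\sqrt{N_SN_{\bar S}}$.

For small $\epsilon$ we also have $A\le D$, and then the classes in Lemma 3(b) are $A$-consistent. Therefore

$$n/8-\log2\le CP\big(J+\log(PD/A)\big).$$

Suppose that $P\le N_S$. Then $\log(PD/A)$ grows at most logarithmically in $1/\epsilon$, while $J\ge c(H/\epsilon)^{q/\alpha}$. For small $\epsilon$, the right side is thus at most $2CPJ$. As $n\ge cN_SJ$, we obtain $P\ge cN_S$. This also holds trivially when $P>N_S$. Both lower bounds tend to infinity, so $P=P_1(\epsilon)$ for small $\epsilon$, and (3) follows. □

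### B.3 Proofs of Lemmas

#### B.3.1 Proof of Lemma 1

*Proof.* Put $M=2^{p-1}$. The controlled branch keeps $M+2$ *stored values*: $g$, $h$, and the forms $\sigma^\top y$ with $\sigma_1=1$. The remaining forms are the negatives of these.

Let $R\ge1$ bound the absolute values of all stored values, all registers, and all expressions $\sigma^\top y+a$ and $\beta v_j$ that occur on the compact input set. Let $\eta>0$ be small. In this proof, $O(\eta)$ is uniform in the input, with a constant depending on $R$, $m$ and $T$.

We make hidden layer $l$ represent the state after $l-1$ instructions, in the following sense.

- (a) We have $z_{\bar S}^l\in[0,1]^m$, and $v$ is exactly an affine function of $z_{\bar S}^l$.
- (b) Each stored value equals one coordinate of $z_{\bar S}^l\odot z_S^l$, plus a constant, plus $O(\eta)$.

The affine function and the constants may depend on $\eta$, but not on the input.

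By (a), $\gamma^l=z_{\bar S}^l$, and any affine function of $v$ is available as an uncontrolled pre-activation in the next layer. By (b), a controlled pre-activation can be any constant, or any constant plus or minus a stored value, up to $O(\eta)$. This uses rows with at most one nonzero entry, equal to $\pm1$, so (2) holds.

**Standard layout** The uncontrolled coordinates hold the numbers $1-\eta(R-v_j)$, in any order. They lie in $[1-2R\eta,1]$, so ReLU leaves them unchanged. Controlled coordinate $i$ holds $3Ri$ plus a stored value or zero. These numbers increase with $i$, so sorting leaves them unchanged, and the gates alter them by $O(\eta)$. Thus (a) and (b) hold.

The first layer produces this layout with controlled rows $\sigma^\top$ or zero. For $v_j\leftarrow\ell(v)$ and $g\leftarrow\sigma^\top y+a$, we use it with the new values. The other instructions modify it as follows.

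**ReLU instruction** Give uncontrolled coordinate $m$ the pre-activation $\eta\ell(v)$. Its output $\eta(\ell(v))_+\in[0,1]$ encodes the new $v_j$. Since $m>M+2$, no stored value has to occupy controlled coordinate $m$.

**Maximum or minimum** Put the two arguments in controlled coordinates 1 and 2, without offsets. Sorting produces the required result up to $O(\eta)$. The other $M+1$ stored values occupy coordinates $3,\dots,M+3$.

**Addition** For $g\leftarrow g+\beta v_j$, put $g+1/\eta$ in controlled coordinate $m$. It is the larger member of its pair, so it stays in place. Put $1-\eta(R-\beta v_j)$ in uncontrolled coordinate $m$. This still determines $v_j$, because $\beta\ne0$. The product is

$$\big(1-\eta(R-\beta v_j)\big)\big(g+\eta^{-1}+O(\eta)\big)=g+\beta v_j+(\eta^{-1}-R)+O(\eta),$$

which gives (b).

After $T+1$ hidden layers, the controlled output selects $h$ and removes its constant. The uncontrolled output is zero. Letting $\eta\to0$ proves the lemma. □

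#### B.3.2 Proof of Lemma 2

*Proof.* Name the registers $w_1,\dots,w_q,I,b,\rho,t_1,t_2,t_3$, and keep one more as scratch. Using the scratch register, an assignment

$$v_j\leftarrow\ell_0(v)+\sum_{i\ge1}c_i(\ell_i(v))_+$$

takes two instructions per ReLU term, provided that only $\ell_0$ and $\ell_1$ involve $v_j$. All assignments below have this form or are affine.

Let $\kappa$ be the least integer with $K:=2^\kappa-1\ge(H/\delta)^{1/\alpha}$, and put $U=2^{q\kappa}\le CN_{\bar S}(\delta)$. The program makes one pass for each $s\in\{0,\frac12\}^q$. A pass begins by setting $w=Ku+s$ and all other registers to zero.

**Step 1. Local polynomials** Let $\xi$ be the fractional part of $Ku+s$. Call $u$ *safe* if $\xi\in[\frac18,\frac78]^q$, and *central* if $\xi\in[\frac14,\frac34]^q$. Every $u$ is central in at least one pass.

The *cell* of a safe input is the closure of the set of points of $[0,1]^q$ with the same value of $\lfloor Ku+s\rfloor$. In the coordinate $\xi$, it is a product of intervals from $\{[0,1],[0,\frac12],[\frac12,1]\}$.

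On each cell, interpolate $F(a_n,\cdot)$ by a polynomial in $\xi$ of degree less than $\lceil\alpha\rceil$ in each variable. Use a fixed tensor grid for each of the finitely many cell shapes. The coefficients are then linear functionals bounded by $C$ in the uniform norm. Interpolation reproduces the Taylor polynomial of degree $\lceil\alpha\rceil-1$, so its error is at most $CHK^{-\alpha}\le C\delta$.

Rounding the coefficients gives integers $c_{n,\nu}$, depending on the cell, with

$$\Big|F(a_n,u)-\delta\sum_\nu c_{n,\nu}\xi^\nu\Big|\le C\delta,\qquad |c_{n,\nu}|\le\frac{CH}{\delta},\qquad |c_{n,\nu}-c_{n-1,\nu}|\le C.\tag{6}$$

The last bound follows from (1) and $\|a_n-a_{n-1}\|_1\le\delta$.

**Step 2. Updates at several precisions** For $j\ge0$ there is a function $\lambda_{\nu,j}:[0,1]^q\to[0,1]$ with $|\lambda_{\nu,j}(\xi)-\xi^\nu|\le4^{-j}$ that can be computed in $t_1$ from $w=\xi$ by $O(j+1)$ instructions. To obtain it, start with $t_1=1$ and multiply by one factor at a time, using

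$$t_1w_i=2\big(\tfrac{t_1+w_i}2\big)^2-\tfrac12t_1^2-\tfrac12w_i^2.$$

Approximate each square by (R1) with $j+O(1)$ terms, iterating $\tau$ in $t_3$ and accumulating in $t_2$. Then set $t_1\leftarrow\chi(t_2)$. All factors lie in $[0,1]$, so the errors of the $O(1)$ multiplications add.

Put $\lambda_{\nu,-1}=0$, $j_*=\lceil\log_2(H/\delta)\rceil$ and $n_j=2^j\lfloor n/2^j\rfloor$. For safe $u$, define

$$\tilde b_n=\delta\sum_\nu\sum_{j=0}^{j_*}c_{n_j,\nu}\big(\lambda_{\nu,j}(\xi)-\lambda_{\nu,j-1}(\xi)\big).$$

By (6), $|c_{n_j,\nu}-c_{n,\nu}|\le C2^j$. Replacing $c_{n_j,\nu}$ by $c_{n,\nu}$ makes the inner sum telescope, so

$$|\tilde b_n-F(a_n,u)|\le C\delta\sum_{j\ge0}2^j4^{-j}+CH4^{-j_*}+C\delta=O(\delta).\tag{7}$$

The initial value $\tilde b_0$ involves $O(j_*)$ integers of $O(j_*)$ binary digits. From $n-1$ to $n$, only the terms with $2^j\mid n$ change. Their coefficients change by $c_{n,\nu}-c_{n-2^j,\nu}$, which has $O(j+1)$ digits.

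Write each of these integers as a difference of two nonnegative binary numbers, padded to a length independent of the cell. Starting from $b=0$, the values $\tilde b_0,\dots,\tilde b_{N-1}$ then appear at fixed positions in a list of updates

$$b\leftarrow b+\mu_i\,\beta_i\,\lambda_{\nu_i,j_i}(\xi),\qquad i=1,\dots,T.\tag{8}$$

We mark these positions. Each $\mu_i$ is $\pm\delta$ times a power of two, and only the bits $\beta_i\in\{0,1\}$ depend on the cell. Moreover,

$$T\le C\Big(j_*^2+\sum_{j\ge0}N2^{-j}(j+1)\Big)=O(N).$$

Each integer requires one evaluation of $\lambda_{\nu,j}$ and, if $j\ge1$, one of $\lambda_{\nu,j-1}$. The same sum therefore bounds the total cost of these evaluations.

**Step 3. Retrieval of the bits** We describe the behavior on safe inputs. The use of ternary digits is the bit-extraction idea of Bartlett et al. (1998).

First compute an address for the cell. For each $i=1,\dots,q$, run through $j=\kappa-1,\dots,0$, and number all these stages $e=0,\dots,q\kappa-1$. At each stage execute

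$$I\leftarrow I+2^e\chi\big(8(w_i-2^j)\big),\qquad w_i\leftarrow w_i-2^j\chi(I-2^e+1).\tag{9}$$

Before the stage, $I\in\{0,\dots,2^e-1\}$, and $w_i\in[0,2^{j+1})$ is at distance at least $\frac18$ from $\mathbb Z$. Both values of $\chi$ thus equal the digit of $\lfloor w_i\rfloor$ in position $2^j$. At the end, $w=\xi$, and $I\in\{0,\dots,U-1\}$ determines the cell.

Assign to each address the $T$ bits of its cell, or zeros if it has no cell. Let $G=\lceil\sqrt{U/N}\rceil$. Concatenate the strings of addresses $aG,\dots,(a+1)G-1$, and encode the result $(\beta_i')$ as $\rho_a=\sum_i2\beta_i'3^{-i}$. For any such code $\rho\in[0,1]$, the first bit is $\chi(3\rho-1)$, and $3\rho-2\chi(3\rho-1)$ encodes the remaining bits.

With sums over $1\le a<U/G$, execute

$$\rho\leftarrow\rho_0+\sum_a(\rho_a-\rho_{a-1})\chi(I-aG+1),\qquad t_1\leftarrow I-G\sum_a\chi(I-aG+1).$$

Now $\rho=\rho_{\lfloor I/G\rfloor}$ and $t_1=I\bmod G$. For each $e=1,\dots,G-1$, set $t_2\leftarrow\chi(t_1-e+1)$ and repeat the following $T$ times:

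$$t_3\leftarrow3\rho-2\chi(3\rho-1),\qquad \rho\leftarrow(\rho-t_2)_++(t_3+t_2-1)_+.$$

One repetition discards a bit if $t_2=1$ and leaves $\rho$ unchanged if $t_2=0$. Exactly $(I\bmod G)T$ bits are discarded, so $\rho$ now begins with the string of the current cell.

With $\lambda_{\nu_i,j_i}(\xi)$ in $t_1$, update (8) is performed by

$$t_2\leftarrow\chi(3\rho-1),\qquad \rho\leftarrow3\rho-2t_2,\qquad b\leftarrow b+\mu_i(t_1+t_2-1)_+.$$

The cost of the pass so far is $O(\kappa+U/G+GT+N)=O(N+\sqrt{NU})$.

**Step 4. Unsafe inputs and restoration** The instructions above are defined for every $u\in[0,1]^q$. The marked values of $b$ are continuous in $u$, so they are all at least $-B$ for some finite $B\ge0$. We now modify the pass by setting, before (9),

$$b=8(B+H)\sum_{i=1}^q\big(\tfrac14-\operatorname{dist}(w_i,\mathbb Z)\big)_+.\tag{10}$$

This costs $O(\kappa)$ instructions. Indeed, start from $t_1=w_i\in[0,2^\kappa]$ and apply $t_1\leftarrow t_1-(2t_1-2^j)_+$ for $j=\kappa,\dots,0$. Each fold preserves the distance to $\mathbb Z$, and the final value lies in $[0,\frac12]$.

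The register $b$ is subsequently only incremented, by amounts that do not depend on it. Hence (10) is added to every marked value. It is nonnegative, vanishes on central inputs, and is at least $B+H$ on unsafe inputs. By (7) and $F\le H$,

$$b_{s,n}(u)\ge F(a_n,u)-C\delta\ \text{ for all }u,\qquad b_{s,n}(u)\le F(a_n,u)+C\delta\ \text{ for central }u.$$

Finally, we restore the input by uncomputation (Bennett, 1973). Each assignment in (9) changes one register by a function of another, and $w$ and $I$ have not changed since. Running these assignments backwards with opposite signs restores $w=Ku+s$ for every input, safe or not. An affine update recovers $u$ for the next pass. Taking the minimum over the $2^q$ passes proves the lemma. □

#### B.3.3 Proof of Lemma 3

*Proof.* **Step 1. Reduction to few architectures** Call a hidden pair *idle* if its incoming weights and biases vanish in both branches. Its activations are zero, so it can be deleted without changing the normalizations or the output. Delete idle pairs repeatedly. If a whole layer becomes idle, the function is constant, and it has a realization of size at most two with one non-idle pair.

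We may thus assume that there are at most $P$ hidden pairs, and so $k\le P+1$. There are at most $2^P$ width sequences, each with $O(P^2)$ parameter positions. This leaves $e^{O(P\log P)}$ choices of widths and supports, which we call *architectures*. Each has a parameter vector $\theta\in\mathbb R^P$, padded with dummy entries if necessary.

For a fixed architecture, evaluation takes $O(P)$ arithmetic operations and comparisons. By (R3), the VC dimension is at most some $V$ of order $P^2$. On $n\ge V$ points, the total number of patterns is at most $e^{O(P\log P)}(en/V)^V$. This is at most $e^{n/16}$ once $n/P^2$ exceeds a sufficiently large constant, which proves (a).

**Step 2. A stable description of one slice** Fix an architecture and $u$. Let $s^l(y)$ be the controlled pre-activation, and put

$$\bar s^l=s^l(y)-s^l(0),\qquad \bar z^l=z_S^l(y)-z_S^l(0).$$

By (5), their coordinates lie in $[-D,D]$ for $y\in Y$. We have $\bar z^0=y$ and $\bar s^l=V^l\bar z^{l-1}$.

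The *gap* of a hidden pair is $\Delta=s_2(0)-s_1(0)$. On this pair,

$$\bar z=\mathrm{GS}(\bar s_1,\bar s_2+\Delta)-\mathrm{GS}(0,\Delta).$$

This expression is 1-Lipschitz in $\bar s$ and 2-Lipschitz in $\Delta$. It equals $(\bar s_1,\bar s_2)$ for $\Delta\ge2D$ and $(\bar s_2,\bar s_1)$ for $\Delta\le-2D$. We may therefore replace $\Delta$ by $[\Delta]_{2D}$. Likewise, since $|V^k\bar z^{k-1}|\le D$,

$$[\hat F(y,u)]_D=\big[\,[\hat F(0,u)]_{2D}+V^k\bar z^{k-1}\big]_D.$$

Consider the following at most $3P$ *slice numbers*: the entries of the matrices $2DV^l$ in the support, the gaps, and $\hat F(0,u)$. Put $\eta=2D/\lceil6P^2D/A\rceil$. The *record* of the slice lists the signs of the differences between each slice number and each point of $\eta\mathbb Z\cap[-2D,2D]$.

Suppose that two networks have the same architecture and record. Their slice numbers, truncated to $[-2D,2D]$, differ by at most $\eta$. In particular, their entries of $V^l$ differ by at most $\eta/(2D)$. Let $E_l$ be the largest $\ell_\infty$ difference between their vectors $\bar z^l$ over $Y$. Each row has at most $P$ entries in the support, so

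$$E_0=0,\qquad E_l\le E_{l-1}+P\eta/2+2\eta.$$

The output layer adds at most $P\eta/2+\eta$. The truncated outputs thus differ on the whole slice by at most

$$k(P/2+2)\eta\le3P^2\eta\le A.$$

**Step 3. Joint count of the records** The *branch pattern* at the single input $(0,u)$ specifies which ReLUs are active, which argument attains each normalizing maximum, and which pairs are swapped. Ties are broken by a fixed rule. The number of branch patterns is at most

$$2^{2P}\cdot\prod_l(m_l+1)\cdot2^P\le2^{5P}.$$

Fix the branch patterns at $(0,u_1),\dots,(0,u_J)$, which can be done in at most $2^{5PJ}$ ways. Consider the parameters $\theta$ that produce them.

At each of these inputs, the uncontrolled activations and the normalizer of layer $l$ agree with fixed polynomials in $\theta$ of degree at most $l$. The controlled values of layer $l$ have as common denominator the product of the first $l-1$ normalizers. By induction, their numerators have degree at most $1+2+\dots+l$. Every slice number is therefore a fixed ratio of polynomials of degree at most $k^2\le4P^2$, with positive denominator.

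After clearing denominators, all $J$ records are determined by the signs of $O(JP^3D/A)$ polynomials of degree at most $4P^2$ in the same $P$ variables. By (R2), there are at most $(CJP^4D/A)^P$ possibilities.

Group the networks by their architecture and their $J$ records. By Step 2, these classes have the required property. Their number is at most

$$e^{O(P\log P)}\,2^{5PJ}\,(CJP^4D/A)^P=\exp\big(O(P(J+\log(PD/A)))\big),$$

which proves (b). □

#### B.3.4 Proof of Lemma 4

*Proof.* We use the standard family of signed bumps. Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that is compactly supported in $(0,1)^d$ and equals one on $[\frac14,\frac34]^d$.

For a large constant $C_0$, divide the $i$-th side of $Y$ into $\lfloor\Lambda_i/(C_0A)\rfloor$ equal parts. Divide each side of $[0,1]^q$ into $K=\lfloor(H/(C_0A))^{1/\alpha}\rfloor$ equal parts. Let $n$ be the number of resulting boxes, and put $J=K^q$. For small $\epsilon$, these numbers satisfy the stated bounds.

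Let $\psi_Q$ be $\psi$ rescaled to the box $Q$. For $\omega\in\{\pm1\}^n$, set $F_\omega=A\sum_Q\omega_Q\psi_Q$. Then $|\partial_{y_i}F_\omega|\le C/C_0$. Its $u$-derivatives of order $j\le\lceil\alpha\rceil$ are bounded by $CAK^j$, which gives

$$\|F_\omega(y,\cdot)\|_{C^\alpha}\le CAK^\alpha\le CH/C_0.$$

Hence $F_\omega\in\mathcal H$ when $C_0$ is large. Choose $G_\omega\in\mathcal G$ within $\epsilon$ of $F_\omega$ in $L^1$.

For $\zeta\in[\frac14,\frac34]^d$, let $X_\zeta$ contain the point with local coordinate $\zeta$ in each box. At the point in $Q$, we have $F_\omega=A\omega_Q$. Let $\pi(\omega,\zeta)$ be the fraction of $X_\zeta$ on which $|G_\omega-F_\omega|\ge A/2$. The $L^1$ bound gives

$$2^{-d}\,\frac A2\,\mathbb E_\zeta\,\pi(\omega,\zeta)\le\epsilon,\qquad\text{so}\qquad \mathbb E_\zeta\,\pi(\omega,\zeta)\le\frac18.$$

Averaging over uniform $\omega$, we can fix $\zeta$ with $\mathbb E_\omega\,\pi(\omega,\zeta)\le\frac18$. Put $X=X_\zeta$. By Markov's inequality, at least $2^{n-1}$ vectors $\omega$ satisfy $\pi(\omega,\zeta)\le\frac14$. Call them good.

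Given an $A$-consistent class, define a sign vector that is $+1$ exactly at the points of $X$ where some member exceeds $A/2$. If $G_\omega$ belongs to the class, this vector agrees with $\omega$ wherever $|G_\omega-F_\omega|<A/2$. Every good $\omega$ with $G_\omega$ in the class thus lies in one Hamming ball of radius $n/4$. By Hoeffding's inequality, this ball has at most $2^ne^{-n/8}$ elements. At least $\frac12e^{n/8}$ classes are therefore needed. □

### B.4 Proof of Corollary 1

*Proof.* The map $x_S\mapsto y$ is a continuous surjection between compact sets, with range $Y$, and the right side of (4) equals $\|y-y'\|_1$. A function satisfying (4) is therefore constant on the fibers of this map. It has the form $F(y,u)$ for a unique $F$ satisfying (1), and every such $F$ arises in this way.

This correspondence preserves continuity, the $C^\alpha$ norms in $u$, and uniform errors. The density $\prod_iL_i(x_i)/\Lambda_i$ is mapped to the uniform probability measure on $Y$, so $L^r$ errors are preserved too. The network depends on $x_S$ only through $y$, and both theorems apply to $F$. □
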